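# Limits of Catamorphism-Based Solving for Prophecy Encodings of Message-Passing Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagatomi et al. reduce the safety of message-passing programs to the satisfiability of constrained Horn clauses (CHCs) over prophesied lists of timestamped messages. They suggest strengthening the method with better solvers and user-supplied catamorphisms. We show that catamorphisms already fail on a finite-state program. We consider solutions written in a first-order logic that quantifies over list positions and linearly used integers, and that may apply arbitrary functions to one list at a time. We construct a safe program with three threads and at most two messages per queue whose CHCs have no such solution. The proof rests on a collapse theorem for all programs: a solution in this logic yields one that, on sorted lists with fixed payloads and distinct timestamps, is computed from timestamp comparisons by circuits of constant depth and polynomial size. For a family of programs indexed by regular languages, we give an exact, decidable criterion for a solution in the logic to exist.

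## 1 Introduction

We prove a lower bound on the invariants needed for prophecy-based verification of message-passing programs. Nagatomi, Katsura, Kobayashi, Matsushita and Sakayori [16] represent each channel endpoint by the list of its future messages, each carrying a timestamp. They obtain CHCs that are satisfiable exactly when the program is safe.

To establish satisfiability, their backend solvers look for a solution. The most expressive of these solvers, Catalia [12], summarizes each list by a catamorphism (a fold) and relates the summaries in integer arithmetic. One benchmark in [16] is not verified automatically, but is verified once a suitable catamorphism is supplied by hand. Its authors therefore call for better synthesis and for hints from users.

How far can such improvements go? Consider the program in Figure 1.

```rust
fn main() {
    let (a, ack) = channel();
    let (s0, r) = channel();
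    let s1 = s0.clone();
    spawn(move || producer(s0, s1, ack));
    consumer(r, a);
}
fn producer(s0, s1, ack) {
    let mut q = 0;
    while coin() {
        if coin() { s1.send(1); q = next(q, 1); }
        else      { s0.send(0); q = next(q, 0); }
        ack.recv();
    }
    s0.send(verdict(q));
}
fn consumer(r, a) {
    let mut q = 0;
    loop {
        let v = r.recv();
        if v != 0 && v != 1 { assert!(v == verdict(q)); return; }
        q = next(q, v);
        a.send(0);
    }
}
```
**Figure 1.** A checksum program. Here `next(q,c)` is $(2q+c) \bmod 3$, `verdict(q)` is 2 if $q=0$ and 3 otherwise, and `coin()` is a nondeterministic choice.

The producer transmits a binary number, using one sender for zeros and its clone for ones. It then reports whether the number is divisible by three, and the consumer checks the report. The program is safe and has finitely many states. After unfolding `main`, the goal clause of its translation is

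$$\bot \Leftarrow \mathit{Prod}(b_1,t,x,y,k)\land \mathit{Cons}(b_2,t,r,k)\land \mathit{Merge}(y,x,r)\land \mathit{Sorted}(r)\land \mathit{Sorted}(k)\land (b_1\lor b_2).$$

Here $b_1,b_2$ are failure flags, $x$ and $y$ are the prophecies for `s0` and `s1`, and $k$ lists the acknowledgments. Apart from the verdict, $x$ contains only zeros and $y$ only ones. The transmitted number is recorded solely in how their timestamps interleave, so a solution must recover the checksum from that interleaving.

We show that no choice of catamorphisms achieves this. The result still holds if catamorphisms are replaced by arbitrary functions of single lists, combined by polynomial inequalities, and placed under any number of quantifiers over list positions. Yet if `clone` is deleted and both bits are sent on `s0`, catamorphisms with finite range suffice.

There is no simple information bottleneck to exploit, since a function can encode an entire list in one integer. We use instead the fact that the clauses constrain only the *order* of timestamps. By spreading timestamps far apart, we turn any solution into one that also sees only their order. A dimension argument then shows that an inequality between summaries of different lists is sensitive to only boundedly many timestamps. Formulas thus become constant-depth circuits, which cannot count modulo three.

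We make three contributions.

- **A collapse theorem** that bounds what solutions in this logic can observe about distinct timestamps, for every program (Theorem 3).
- **A lower bound and its exact extent.** We replace the checksum by an arbitrary finite automaton and characterize the automata for which a solution in the logic exists (Theorem 5). Figure 1 has none (Corollary 6).
- **An extension** of the bound for Figure 1 to automata that read several lists synchronously, and to counting modulo a prime other than three (Theorem 9).

Section 2 fixes the translation and the logic. Sections 3 and 4 state the collapse and the lower bound. Section 5 examines extensions and limitations, Section 6 reviews earlier work, and Section 7 concludes. The appendices contain the proofs.

## 2 Programs and Solutions

**Notation.** A *list* is a finite sequence of integer pairs (timestamp, payload). We write $\mathrm{pay}(x)$ for the word of payloads of $x$, and $x[i]$ for its $i$-th timestamp, or 0 if there is none. A list is *sorted* if its timestamps strictly increase. We write 0 and 1 for false and true.

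### 2.1 Target Language and Translation

We use the language of [16]. A program consists of first-order functions, each of which executes one instruction and calls a continuation. Channels are FIFO queues with one receiver and clonable senders.

The system $[\![P]\!]$ has a predicate $F(b,t,\tilde x)$ for each function $f(\tilde x)$ of $P$. The flag $b$ records failure, $t$ is the time of the latest communication, and channel arguments are lists. Let $\tilde s$ be the senders among $\tilde x$. The clauses with head $F(b,t,\tilde x)$ are as follows.

| Body of $f$ | Body of the clause |
|---|---|
| fail | $b=1\land\tilde s=\mathrm{nil}$ |
| $()$ | $b=0\land\tilde s=\mathrm{nil}$ |
| $g(\tilde a)$ | $G(b,t,\tilde a)$ |
| if $a$ then $g_1(\tilde a_1)$ else $g_2(\tilde a_2)$ | $(a\ne0\land G_1(b,t,\tilde a_1))\lor(a=0\land G_2(b,t,\tilde a_2))$ |
| send $a$ on $s$; $g(\tilde a)$ | $s=(t',a)::s'\land t\le t'\land G(b,t',[s'/s]\tilde a)$ |
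| receive $v$ from $r$; $g(\tilde a)$ | $r=(t',v)::r'\land t'<t''\land t\le t''\land G(b,t'',[r'/r]\tilde a)$ |
| new $(s,r)$; $g(\tilde a)$ | $s=r\land\mathit{Sorted}(s)\land G(b,t,\tilde a)$ |
| clone $s$ as $s'$; $g(\tilde a)$ | $\mathit{Merge}(s',s'',s)\land G(b,t,[s''/s]\tilde a)$ |
| spawn $g_1(\tilde a_1)$; $g_2(\tilde a_2)$ | $G_1(b_1,t,\tilde a_1)\land G_2(b_2,t,\tilde a_2)\land b=(b_1\lor b_2)$ |

Each function also has a *discard clause* $F(0,t,\tilde x)\Leftarrow\tilde s=\mathrm{nil}$. The goal clause forbids flag 1 for the main function. The predicates $\mathit{Sorted}$ and $\mathit{Merge}$ have the usual recursive clauses for sortedness and for "the third list is an interleaving of the first two". A *solution* is an interpretation of all predicates that makes every clause valid.

### 2.2 Solution Language

We regard the time argument $t$ as one more list, namely $[(t,0)]$. An argument tuple of a predicate then consists of some integers and some lists $x_1,\dots,x_m$. Its *skeleton* $\sigma$ is the tuple with all timestamps erased. A *slot* is a position in one of the lists, and $n$ denotes the number of slots.

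**Definition 1 (Measure logic).** *Position variables* range over $\{0,\dots,n\}$ and *integer variables* over $\mathbb Z$. A *measure term* has the form

$$\mu(\sigma,\ x_\ell,\ \tilde\imath,\ x_{\ell_1}[j_1],\dots,x_{\ell_h}[j_h]).$$

Here $\mu$ is any integer-valued function, computable or not, and $\tilde\imath,j_1,\dots,j_h$ are position variables. The last $h$ arguments are its *parameters*.

An *expression* is a polynomial in measure terms plus a linear combination of integer variables, all with constant integer coefficients. An *atom* states that an expression is nonnegative, or that it is divisible by a constant. *Formulas* are built from atoms by Boolean connectives and quantifiers over both kinds of variables.

A solution is *definable* if each predicate is given by a formula without free position or integer variables. A formula is *position-free* if it has no position variables at all.

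A measure term thus sees all payloads, all timestamps of one list, and boundedly many other timestamps. Quantified integer variables cannot be passed to it.

**Example 2.** The following are definable.

1. Presburger formulas over catamorphisms of the arguments. These are position-free, and include the solutions Catalia builds from linear-arithmetic models [12].
2. Quantifier-free formulas over constructors, selectors, sizes and linear arithmetic, as used by Spacer and Eldarica [14, 10]. These are also position-free: an equation between tails of two lists is an equation between injective codes.
3. First-order array formulas over the arguments, with bounded index quantifiers and any alternation. An example is $\forall i.\ 1\le i\le|x|\Rightarrow x[i]<y[i]$.
4. Tuple patterns [13], whose variables denote factors of the arguments and can be given by their end positions.
5. Every relation that ignores timestamps. ∎

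## 3 What Definable Solutions Can Observe

A tuple is *generic* if its lists are sorted and all its timestamps are distinct. A relation is *order-invariant* if applying a strictly increasing map to the timestamps of a tuple never changes membership. Circuits have negation gates and AND and OR gates of unbounded fan-in.

**Theorem 3 (Collapse).** *Let $P$ be a well-typed program and $M$ a definable solution of $[\![P]\!]$. There are an order-invariant solution $M^*$ and a constant $c$ such that the following hold for every predicate $F$ and every skeleton $\sigma$ with $n$ slots.*

1. *On generic tuples with skeleton $\sigma$, the relation $M^*(F)$ is computed from the pairwise comparisons of timestamps by a circuit of depth at most $c$ and size at most $(n+2)^c$.*
2. *If the formula for $M(F)$ is position-free, then on those tuples $M^*(F)$ depends only on the relative order of at most $c$ slots.*

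Appendix A contains the proof, which has three steps. We first eliminate integer quantifiers. We then define $M^*$ as a limit of $M$ in which timestamps move apart. This limit preserves the clauses and commutes with Boolean operations, so it remains to analyze one polynomial inequality. If its limit were sensitive to many slots of one list, we could move those slots independently and produce more sign patterns than the polynomial allows.

## 4 The Lower Bound

### 4.1 A Family of Finite-State Programs

Let $L\subseteq\{0,1\}^*$ be regular. The program $P_L$ is Figure 1 with `next` the transition function of the minimal automaton of $L$, whose initial state is 0. The verdict is 2 in accepting states and 3 in the others.

The language has no choice instruction, so we implement `coin()` by a race. On entry, the producer creates two private channels, *ping* and *coin*, and clones the sender of *coin*. It spawns a helper that repeatedly receives a ping and sends 1 on the clone. To toss the coin, the producer sends a ping, sends 0 on *coin*, receives twice from *coin*, and returns the first value received.

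We use one function for each program point and automaton state. It takes all channels that its thread owns, and any received value still to be inspected. The program has three threads and four channels, and no queue ever holds more than two messages. Up to the choice of fresh names, it has finitely many reachable configurations.

Let $\mathit{Prod}$ be the predicate for the entry of the producer, before the private channels exist. For $w=w_1\cdots w_N\in\{0,1\}^*$, define three sorted lists:

- $x_w$ contains $(40i-20,0)$ for each $i$ with $w_i=0$, followed by $(40N+20,2)$;
- $y_w$ contains $(40i-20,1)$ for each $i$ with $w_i=1$;
- $k_w$ contains $(40i,0)$ for $1\le i\le N$.

The generic tuple $\alpha_w=(0,0,x_w,y_w,k_w)$ describes a producer that sends $w$ and reports acceptance.

**Lemma 4.** *In every solution of $[\![P_L]\!]$, $\mathit{Prod}(\alpha_w)$ holds if and only if $w\in L$.*

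### 4.2 Existence of Definable Solutions

Two words are *anagrams* if each letter occurs equally often in both. Let $\mathrm{Ab}$ be the class of languages in which membership depends only on the letter counts modulo some integer. Let $\mathrm{SF}(\mathrm{Ab})$ be the closure of $\mathrm{Ab}$, $\{0\}$ and $\{1\}$ under Boolean operations and concatenation. A *subgroup* of a monoid is a subsemigroup that is a group.

**Theorem 5 (Dichotomy).** *Let $L\subseteq\{0,1\}^*$ be regular, with syntactic morphism $h$. Then $[\![P_L]\!]$ is satisfiable, and the following are equivalent.*

- *(a) $[\![P_L]\!]$ has a definable solution.*
- *(b) Any anagrams $u,v$ whose images lie in a common subgroup of the syntactic monoid satisfy $h(u)=h(v)$.*
- *(c) $L\in\mathrm{SF}(\mathrm{Ab})$.*

Lemma 4 and Theorem 5 are proved in Appendix B. The main idea is that replacing a block of $w$ by an anagram leaves the skeleton of $\alpha_w$ unchanged and reorders only the slots of that block. If (b) fails, $\mathit{Prod}$ must count such replacements modulo a constant, which Theorem 3 rules out. Condition (b) is decidable, because it asks whether finitely many pairs of regular languages have disjoint Parikh images.

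**Corollary 6.** *If the syntactic monoid of $L$ is a group, then $[\![P_L]\!]$ has a definable solution exactly when that group is abelian. In particular, the CHCs of Figure 1 are satisfiable but have no definable solution.*

*Proof.* In an abelian group, anagrams have equal images. Otherwise $h(uv)\ne h(vu)$ for some words $u,v$. In Figure 1 both letters permute the three states of the minimal automaton, and 01 and 10 act differently. ∎

**Example 7.** Catamorphisms without position quantifiers fail even earlier. The language $L=(01)^*$ is star-free, so $[\![P_L]\!]$ has a definable solution. Suppose it had a position-free one, and take $N$ larger than the constant $c$ of Theorem 3. Some block 01 of $w=(01)^N$ contains none of the slots on which $M^*(\mathit{Prod})$ depends. Reversing that block preserves the value of $M^*(\mathit{Prod})$ but takes $w$ out of $L$. This contradicts Lemma 4. ∎

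**Remark 8.** When the solvers time out, the tool of [16] retries without timestamps. For Figure 1 those CHCs are unsatisfiable. Sending 110 gives the sender lists $[0,2]$ and $[1,1]$, which can be merged into $[1,0,1,2]$, and the consumer fails on that list. Hence neither attempt can succeed with a backend whose positive answers are witnessed by definable solutions. ∎

## 5 Discussion

### 5.1 Variations of the Solution Language

A natural response to Corollary 6 is to let an automaton read several lists together, as symbolic automatic relations do [19]. We model this by a new kind of atom.

A *lockstep test* has a fixed number of heads. Each head is placed on a list, at a position given by a position variable. At each step $s=0,\dots,n$ the test produces a letter of a finite alphabet and advances every head by one. The letter is an arbitrary function of $s$, the skeleton, the position variables, a fixed number of parameters as in Definition 1, and the timestamps under the heads. The test holds if the resulting word belongs to a fixed, arbitrary language. For a symbolic synchronous automaton, the letter is the set of enabled transitions.

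**Theorem 9.** *Fix a prime $p\ne3$. Extend measure logic with lockstep tests and with the quantifier "the number of positions $i$ satisfying $\varphi$ is divisible by $p$". The CHCs of Figure 1 have no solution definable in the extended logic.*

The proof, in Appendix C, makes the lists advance at different rates, so that heads moving in lockstep rarely meet.

### 5.2 Scope of the Lower Bound

The solution constructed in Appendix B.1 runs a finite automaton over two lists *merged in timestamp order*. For the programs $P_L$, this is the operation a backend lacks. It becomes expressible if measures may take two whole lists, if formulas may quantify over lists, or if quantified integers may be passed to measures. None of these three restrictions can therefore be dropped from Corollary 6.

In particular, the bound does not cover the formulas of [19] that use existentially quantified lists. Nor does it cover methods that prove satisfiability without implying that a definable solution exists, such as joint induction over several predicates.

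## 6 Related Work

The closest work is [16], which supplies the translation and its soundness and completeness. We know of no earlier lower bound on the solutions of that translation.

The need for ordering information beyond individual channel histories goes back to Brock and Ackerman [4]. Jonsson [11] gave a fully abstract trace model, and Widom, Gries and Schneider [21] studied what trace logics must express to be relatively complete. In our setting the timestamps already record the order. The obstacle lies in expressing an invariant about it.

Kostyukov, Mordvinov and Fedyukovich [15] proved pumping lemmas for first-order invariants over algebraic data types, with and without size constraints. Catamorphisms [6, 12], symbolic automatic relations [19] and tuple patterns [13] go beyond those languages. Our bound allows arbitrary summaries of single lists together with quantifiers over positions.

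Making an algorithm order-invariant by a Ramsey-type argument is a classical technique; see Naor and Stockmeyer [17]. Theorem 3 is closest to the collapse theorems for database queries of Benedikt, Dong, Libkin and Wong [3], and of Baldwin and Benedikt [1], who connected collapse with finite VC dimension. There, each atom involves boundedly many stored elements from the start. Our atoms aggregate whole lists, and Lemma 12 is the additional step that handles them. It uses the standard dimension bound for sign patterns of linear forms [7].

The block substitution behind Theorem 5 follows the classification of regular languages in $\mathrm{AC}^0$ by Barrington, Compton, Straubing and Thérien [2], with equal letter counts in place of equal lengths. The positive direction uses a theorem of Place and Zeitoun [18]. The circuit lower bounds originate with Furst, Saxe and Sipser [8] and Ajtai [9], and we use Smolensky's version [20].

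## 7 Conclusion

The timestamped prophecy encoding is complete, but summarizing its lists one at a time cannot exploit that completeness, even on finite-state programs. Quantifiers over positions and user-chosen catamorphisms do not close the gap. For the family $P_L$ we located the boundary exactly, and a fold over lists merged by timestamp suffices to cross it.

## A Proof of the Collapse Theorem

### A.1 Normal Form

**Lemma 10.** *Every formula without free integer variables is equivalent to one without integer variables whose atoms all have the form $Q\ge0$, for a polynomial $Q$ in measure terms. Position-free formulas remain position-free.*

*Proof.* We adapt Cooper's method [5]. Consider $\exists\xi.\psi$, where $\xi$ is an integer variable and $\psi$ has no integer quantifiers. Scale the atoms so that $\xi$ occurs only as $\pm C\xi$. Then replace $C\xi$ by $\xi$ and add the conjunct $C\mid\xi$ to $\psi$.

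Every inequality containing $\xi$ now compares it with a *threshold* $\theta$, an expression without $\xi$. Include 0 among the thresholds. For fixed values of the free variables, the thresholds take finitely many values as the position variables bound in $\psi$ vary.

Let $D$ be a positive common multiple of the moduli. If a witness $\xi$ is farther than $D$ from every threshold value, moving it by $D$ toward the nearest one changes no atom. Hence $\exists\xi.\psi$ is equivalent to

$$\bigvee_\theta\ \bigvee_{|\delta|\le D}\ \exists\tilde\imath'.\ [\theta(\tilde\imath')+\delta/\xi]\,\psi,$$

where $\tilde\imath'$ are fresh copies of those position variables of $\theta$ that are bound in $\psi$. Repeating this removes all integer quantifiers.

Finally, a divisibility atom depends only on the residues of its measure terms. These residues are themselves measure terms, so the atom is a Boolean combination of inequalities. ∎

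### A.2 Order-Invariant Solutions

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, and let $T=\{\tau_1<\dots<\tau_k\}\subset\mathbb Z$. A property of maps $f:T\to\mathbb N$ holds *almost always* if it holds for $\mathcal U$-most $f(\tau_1)$, for $\mathcal U$-most $f(\tau_2)$, and so on, with the quantifiers nested in this order. The ultrafilter axioms give three facts.

- **(U1)** "Almost always" commutes with finite Boolean combinations. In particular, finitely many properties that hold almost always have a common witness.
- **(U2)** The map $f$ is almost always strictly increasing.
- **(U3)** If a property depends only on the restriction of $f$ to $T'\subseteq T$, using $T'$ in place of $T$ makes no difference.

Let $f\alpha$ be the tuple obtained by applying $f$ to the timestamps of $\alpha$. The *limit* $R^*$ of a relation $R$ holds at $\alpha$ if $R(f\alpha)$ holds almost always. The definition uses only the ranks of the timestamps, so $R^*$ is order-invariant. Put $M^*(F)=M(F)^*$.

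**Lemma 11.** *If $M$ is a solution of $[\![P]\!]$, so is $M^*$.*

*Proof.* Take a ground instance of a clause whose body holds in $M^*$, and let $T$ be the set of all its timestamps. Constraints use timestamps only in equalities and order comparisons with other timestamps, so increasing maps preserve them. By (U1)–(U3), the body of the instance transformed by $f$ almost always holds in $M$. Its head then almost always holds in $M$ too. Thus the head is not $\bot$, and the original head holds in $M^*$. ∎

### A.3 The Limit of an Atom

Fix a skeleton with $m$ lists and $n$ slots. Let $A$ be an atom $Q\ge0$ with values assigned to its position variables. Let $d$ be the number of monomials of $Q$, and let $E$ be the set of slots used as parameters.

A *schedule* is a linear order on the slots that extends the order within each list. On generic tuples, $A^*$ is a function of the schedule. The *profile* of a schedule records the order of every pair of slots with a member in $E$.

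**Lemma 12.** *For each profile there is a set of at most $dm$ slots such that, among the schedules with that profile, $A^*$ depends only on the relative order of these slots.*

*Proof.* Consider only schedules with the given profile. Call a slot *critical* if exchanging it with an adjacent slot turns one such schedule into another and changes $A^*$. Such an exchange involves two different lists and no member of $E$.

Suppose two schedules order the critical slots identically. Transform one into the other by adjacent exchanges of pairs on which they disagree. Every intermediate order is a schedule with the same profile. Every exchanged pair contains a noncritical slot, so $A^*$ never changes. It remains to show that the set $J$ of critical slots of any one list $x_\ell$ has at most $d$ elements.

*Moving critical slots independently.* For each $j\in J$, choose a schedule $\pi_j$ in which $j$ is immediately followed by a slot $j'$, and exchanging the two changes $A^*$. All the schedules order the slots in $x_\ell\cup E$ in the same way. Number these slots $1,2,\dots$ in that order, and write $\nu(j)$ for the number of $j$.

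For $S\subseteq J$ and $j\in J$, define a tuple $\alpha_{S,j}$ by assigning timestamps as follows.

- A numbered slot receives its number, plus $1/2$ if it belongs to $S$.
- The slot $j'$ receives $\nu(j)+1/4$.
- Any other slot receives a rational in $(\nu+1/2,\nu+1)$, where $\nu$ is the number of the last numbered slot before it in $\pi_j$, or 0 if there is none. These values increase along $\pi_j$ and do not depend on $S$.

Multiply by one common denominator to make all timestamps integers.

The schedule of $\alpha_{S,j}$ is $\pi_j$ if $j\notin S$, and is $\pi_j$ with $j,j'$ exchanged if $j\in S$. As $S$ varies, the vector $(A^*(\alpha_{S,j}))_{j\in J}$ therefore takes all $2^{|J|}$ values. Moreover, the list $x_\ell$ depends only on $S$, the other lists depend only on $j$, and the parameters are constant.

*Counting sign patterns.* By (U1) and (U3), one map $f$ satisfies $A(f\alpha_{S,j})=A^*(\alpha_{S,j})$ for all $S$ and $j$. At $f\alpha_{S,j}$, each measure term depends only on $S$ or only on $j$. Splitting each monomial accordingly, we can write the value of $Q$ as $\langle U_S,V_j\rangle$ with $U_S,V_j\in\mathbb R^d$.

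If $|J|>d$, there is a relation $\sum_j\lambda_jV_j=0$ with some $\lambda_j<0$. Choose $S$ so that $\langle U_S,V_j\rangle\ge0$ exactly when $\lambda_j\ge0$. Then $\sum_j\lambda_j\langle U_S,V_j\rangle>0$, a contradiction. ∎

*Proof of Theorem 3.* By Lemma 11, $M^*$ is a solution. Normalize the formula for $F$ by Lemma 10, fix $\sigma$, and expand the position quantifiers. This gives a circuit of constant depth and polynomial size whose leaves are atoms $A$ as above. By (U1), the same circuit with leaves $A^*$ computes $M^*(F)$.

A profile is determined by how many slots of each list precede each member of $E$. There are thus at most $(n+1)^{m|E|}$ profiles, and each is recognized by a conjunction of comparisons. By Lemma 12, $A^*$ is a disjunction over profiles of this test conjoined with a function of at most $(dm)^2$ comparisons. The numbers $d$, $m$ and $|E|$ are bounded independently of $\sigma$, which proves (1).

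A position-free formula has boundedly many leaves. Each has $E=\emptyset$, and hence a single profile. Taking the union of the sets given by Lemma 12 proves (2). ∎

## B Proof of the Dichotomy

### B.1 A Solution for Every Language

Call $x,y$ *compatible* if both are sorted and they share no timestamp. In that case, $x\sqcup y$ is the sorted list of all their elements. Let $L_q$ be the language accepted from state $q$, and put

$$K_q=\{0,1\}^*\ \cup\ L_q\,2\ \cup\ (\{0,1\}^*\setminus L_q)\,3.$$

For a producer function with given integer arguments, let $K$ be the set of words it can send on `s0` and `s1` together in a finite partial run, when receives may return any integers. At the entry of the producer, $K=K_0$. In general, considering the next such send shows that $K$ is a union of some of the finitely many sets $\{\varepsilon\}$, $\{2\}$, $\{3\}$, $0K_q$ and $1K_q$.

Define an interpretation $M_L$ as follows, where $x,y$ stand for `s0` and `s1`.

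- $\mathit{Sorted}$ means sortedness.
- $\mathit{Merge}(y,x,r)$ means: if $r$ is sorted, then $x,y$ are compatible and $r=x\sqcup y$.
- A helper predicate means $b=0$.
- A producer predicate means: $b=0$ and, if $x,y$ are compatible, then all their timestamps are at least $t$ and $\mathrm{pay}(x\sqcup y)\in K$.
- A consumer predicate means: $b=0$, or $b=1$ and the consumer reaches fail from this point on input $\mathrm{pay}(r)$.
- The predicate at the spawn in `main` means: if $x,y$ are compatible and $r=x\sqcup y$, then $b=0$.
- The predicate at the clone in `main` means: if $x=r$ and $r$ is sorted, then $b=0$.
- The two earlier predicates of `main` mean $b=0$.

**Lemma 13.** *$M_L$ is a solution of $[\![P_L]\!]$.*

*Proof.* The clauses for $\mathit{Sorted}$, $\mathit{Merge}$, the helper and the consumer follow directly from the definitions. The producer's discard and termination clauses hold because $\varepsilon\in K$. The other discard clauses hold because their flag is 0.

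Consider a send on `s0`, so that $x=(t',a)::x'$ and $t\le t'$. If $x,y$ are compatible, so are $x',y$. By the premise, all timestamps of $x',y$ are at least $t'$, and by compatibility they exceed $t'$. Hence all timestamps of $x,y$ are at least $t$, and

$$\mathrm{pay}(x\sqcup y)=a\cdot\mathrm{pay}(x'\sqcup y)\in K.$$

A send on `s1` is symmetric. Every other producer instruction leaves $x,y$ unchanged, does not decrease the time, and has a continuation whose set $K$ is contained in the current one. The flag remains 0.

At the spawn in `main`, the producer's flag is 0. If $x,y$ are compatible and $r=x\sqcup y$, then $\mathrm{pay}(r)\in K_0$. The consumer fails on no word of $K_0$, so its flag is 0 as well. The clone clause follows from the meaning of $\mathit{Merge}$. The clauses for channel creation and the goal then follow directly. ∎

If `clone` is deleted from `main` and both bits use `s0`, the construction simplifies. Interpret $\mathit{Sorted}$ and $\mathit{Merge}$ as true, and producer predicates as $b=0\land\mathrm{pay}(x)\in K$. At the spawn in `main`, use "$b=0$, or $\mathrm{pay}(x)\in K_0$ and the consumer fails on $\mathrm{pay}(r)$". Every condition on lists is then a regular property of one payload word, so catamorphisms with finite range suffice, as claimed in Section 1.

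### B.2 Proof of Lemma 4

Every solution contains all ground atoms derivable from the clauses.

Suppose $w\in L$. We derive $\mathit{Prod}(\alpha_w)$ along the run of the producer that sends $w$. A coin toss beginning at time $\tau$ is timed as follows:

1. The ping is sent at $\tau+1$ and received at $\tau+2$.
2. The helper sends 1 at $\tau+2$ if the desired outcome is 1, and at $\tau+4$ otherwise.
3. The producer sends 0 at $\tau+3$ and receives both values at $\tau+5$.

The producer starts at time 0 and receives the $i$-th acknowledgment at $40i+1$. Two tosses take ten time units, so each send on `s0` or `s1` can occur at its prescribed time. The private lists are sorted, and the list of *coin* is an interleaving of the lists of its two senders. The verdict is 2 because $w\in L$. The producer's derivation ends with its termination clause, and the helper's with a discard clause.

Now suppose $w\notin L$, and let $r=x_w\sqcup y_w$. The consumer can receive bit $i$ at time $40i-19$ and acknowledge it at $40i$. It then receives verdict 2 in a rejecting state and fails. So $\mathit{Cons}(1,0,r,k_w)$ is derivable, as are $\mathit{Merge}(y_w,x_w,r)$, $\mathit{Sorted}(r)$ and $\mathit{Sorted}(k_w)$. If $\mathit{Prod}(\alpha_w)$ held, the clauses of `main` would yield flag 1, violating the goal. ∎

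### B.3 Proof of Theorem 5

Lemma 13 gives satisfiability. For the equivalence we use two published results.

> **Smolensky [20].** Let $p$ be prime, and let $\rho\ge2$ not be a power of $p$. Circuits of constant depth and polynomial size cannot test whether the number of ones in their input is divisible by $\rho$, even with gates that count modulo $p$.

In particular, ordinary constant-depth circuits of polynomial size cannot do so for any $\rho\ge2$.

> **Place and Zeitoun [18, Theorem 7 and Lemma 8, applied to Ab].** Let $h$ be the syntactic morphism of a regular language $L$. Call an element $s$ a *stutter* if, for every $m\ge1$, some word in $h^{-1}(s)$ has all letter counts divisible by $m$. Then $L\in\mathrm{SF}(\mathrm{Ab})$ if and only if every stutter satisfies $s^{\omega+1}=s^\omega$, where $s^\omega$ is the idempotent power of $s$.

**(a) implies (b).** Let $M$ be a definable solution. Suppose anagrams $u,v$ have different images in a subgroup $G$ with identity $e$. Put $u_0=u^{|G|}$ and $u_1=vu^{|G|-1}$. These are anagrams with $h(u_0)=e$ and $g:=h(u_1)\ne e$. Let $\rho\ge2$ be the order of $g$.

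Fix words $v_1,v_2$. For $z\in\{0,1\}^N$ with $N\ge1$, let

$$w(z)=v_1\,u_{z_1}\cdots u_{z_N}\,v_2.$$

The tuples $\alpha_{w(z)}$ share one skeleton, which has $O(N)$ slots. Say that a slot lies in *block* $i$ if it holds a bit of the factor $u_{z_i}$ or the acknowledgment of such a bit. Because $u_0,u_1$ are anagrams, this does not depend on $z$.

The order of two slots in block $i$ is a function of $z_i$, and the order of any other pair is constant. By Theorem 3, and by Lemma 4 applied to $M^*$, the condition $w(z)\in L$ therefore has circuits of constant depth and polynomial size in $z$.

The image of $u_{z_1}\cdots u_{z_N}$ is $g^{z_1+\dots+z_N}$, where $g^0=e$. Since $h$ is syntactic, each $g^i$ with $0<i<\rho$ is distinguished from $e$ by some context $(v_1,v_2)$. A Boolean combination of the circuits for these $\rho-1$ contexts tests whether $\rho$ divides $z_1+\dots+z_N$. This contradicts Smolensky's theorem.

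**(b) implies (c).** Let $s$ be a stutter. The element $g=s^{\omega+1}$ generates a finite cyclic group $G$ with identity $e=s^\omega$. We must show that $g=e$.

Write $\#u\in\mathbb Z^2$ for the letter counts of $u$. By (b), the rule $\chi(\#u)=h(u)$ is well defined on words with image in $G$. These words are closed under concatenation, and $\chi$ takes sums to products. Hence $\chi$ extends to a homomorphism $\Lambda\to G$, where $\Lambda\subseteq\mathbb Z^2$ is the group of differences of their count vectors.

Let $\Lambda'$ be the group of integer points in the rational span of $\Lambda$, and let $m_0$ be the index of $\Lambda$ in $\Lambda'$, which is finite. Choose a word with image $s$ and counts divisible by $m_0|G|$, and let $u$ be its $(\omega+1)$-th power. Then $h(u)=g$ and $\#u/(m_0|G|)\in\Lambda'$. Consequently $\#u/|G|\in\Lambda$, and

$$g=\chi(\#u)=\chi(\#u/|G|)^{|G|}=e.$$

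**(c) implies (a).** We show that $M_L$ is definable. Sortedness, compatibility, the equation $r=x\sqcup y$ and the lower bound on timestamps are expressible with position quantifiers. The consumer predicates depend only on the skeleton, as does the choice among the finitely many sets $K$. It remains to express $\mathrm{pay}(x\sqcup y)\in K$ for compatible $x,y$.

A *cut* is a pair $(i,j)$, with $i\le|x|$ and $j\le|y|$, such that the first $i$ elements of $x$ and the first $j$ elements of $y$ are earlier than all their remaining elements. Being a cut is definable. Two cuts $(i,j)\le(i',j')$ delimit a factor of $\mathrm{pay}(x\sqcup y)$. Call a set of words *testable* if some formula in $i,j,i',j'$ states that this factor belongs to it.

The letter counts of the factor are functions of the skeleton and the four positions. So every set determined by letter counts is testable. This includes $\{\varepsilon\}$, single letters, $\{0,1\}^*$ and the languages of $\mathrm{Ab}$. Testable sets are closed under Boolean operations, and also under concatenation, by quantifying over an intermediate cut. Thus every language of $\mathrm{SF}(\mathrm{Ab})$ is testable.

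That class is closed under quotients [18, Section 2], so it contains every $L_q$. Hence every $K_q$, and every $K$, is testable. Applying the test to the cuts $(0,0)$ and $(|x|,|y|)$ completes the proof. ∎

## C Proof of Theorem 9

Suppose $M$ is a solution definable in the extended logic. The elimination in Lemma 10 still applies. It uses only that the truth values of the atoms determine that of the formula, and lockstep tests contain no integer variables. Lemma 11 holds for every solution.

Take $u_0=0111$ and $u_1=1011$, and let $w(z)=u_{z_1}\cdots u_{z_N}$ with $3\mid N$. Since $7\equiv1$, $11\equiv2$ and $16\equiv1\pmod 3$, Lemma 4 gives

$$M^*(\mathit{Prod})(\alpha_{w(z)})\iff 3\mid z_1+\dots+z_N.$$

Expand the formula for $\mathit{Prod}$ at the common skeleton of these tuples. By (U1), the left side is computed by a circuit of constant depth and polynomial size, with gates counting modulo $p$, whose leaves are limits of atoms. By Appendix A.3 and the block argument of Appendix B.3, each inequality leaf has a circuit of constant depth and polynomial size in $z$.

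Consider a lockstep test with values assigned to its position variables. It is a finite Boolean combination of statements "the letter at step $s$ is $\gamma$". By (U3), the limit of such a statement depends only on the order among the parameter slots and the slots under the heads at step $s$. That order can depend on $z_i$ only if two of these slots lie in block $i$ and belong to different lists.

Each block has one slot of $x$, three of $y$ and four of $k$. Heads on different lists therefore cross the blocks at different constant speeds, and they share a block for only $O(1)$ steps. The parameter slots lie in $O(1)$ blocks. So the limit of the whole test depends on $O(1)$ bits of $z$, and has a circuit of constant size.

After padding inputs with zeros to make $3\mid N$, we obtain circuits of constant depth and polynomial size, with gates counting modulo $p$, that test whether the number of ones is divisible by three. Since $p\ne3$, this contradicts Smolensky's theorem. ∎
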